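\documentclass[runningheads]{llncs}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{dsfont}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\renewcommand{\qed}{\hfill$\blacksquare$}

\begin{document}
\title{Simplifying the Proof of the $\mathcal{O}(t n^2)$ Data Shapley Interaction Calculation for KNN Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for STI-KNN}
\institute{}
\maketitle

\begin{abstract}
The worth of a training point depends on which other points are available, and Shapley interaction indices measure this dependence. Belaid, ElMekki, Rabus and H\"ullermeier showed that, for a KNN model with $n$ training points and $t$ test points, all pairwise Shapley-Taylor interactions can be found exactly in $\mathcal{O}(t n^2)$ time. We give a short, self-contained proof of their theorem. The KNN score is a linear combination of $n$ capped counting functions, and the interaction of each of these is found by counting the two-element subsets of $\{1,\dots,m\}$ whose smaller element is $k$. The result is a single formula that contains all three identities behind their algorithm. No binomial summation is needed.
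\end{abstract}

\section{Introduction}\label{sec:intro}
Data valuation divides the test score of a model among the points it was trained on. The Shapley value~\cite{shapley,ghorbani} does so with one number per point. Interaction indices~\cite{grabisch,sti} also assign a number to each pair, and so reveal whether two points complement or duplicate each other. Both are defined by sums over exponentially many training sets.

\subsubsection{KNN-Shapley and STI-KNN}
For the $k$-nearest-neighbor (KNN) model, Jia et al.~\cite{jia} found a recursion for the exact Shapley values. They subtract the values of two consecutive points, split each training set by distance, and evaluate what remains with the identity
\begin{equation}\label{eq:binomial}
\sum_{a=0}^{q}\frac{\binom{p}{b}\binom{q}{a}}{\binom{p+q}{a+b}}=\frac{p+q+1}{p+1}\qquad(0\le b\le p).
\end{equation}
Later work treats the values of single points under soft-label and weighted scores~\cite{wang,lyu}.

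Belaid et al.~\cite{belaid} carried the method of Jia et al.\ over to pairs. Their algorithm, STI-KNN, computes the Shapley-Taylor interaction (STI) matrix from three identities: a last term, a recursion along the superdiagonal, and the equality of the entries within a column. These are proved separately, with three auxiliary lemmas and a case analysis for each identity. The recursion also needs two applications of~\eqref{eq:binomial}. We know of no other proof of their theorem.

\subsubsection{Layers and random orders}
The tools used here are classical. Cutting a game on ranked players into nested symmetric layers is the idea behind the airport formula of Littlechild and Owen~\cite{airport}. Mili\'cevi\'c~\cite{landscape} recently used threshold layers to find the Shapley value of a game that pays the $k$-th largest value in a coalition. The description of STI by a random order is due to Sundararajan et al.~\cite{sti}. Bax~\cite{bax} restricts a random order to the nearest points in order to compute Shapley values for the KNN majority vote.

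The contribution of this paper is to apply these ideas to pair interactions, by decomposing the KNN score \emph{before} any index is computed. This gives the full theorem of~\cite{belaid} from one summation by parts and one count of pairs. The proof, in Appendix~\ref{anx:proof}, starts from the definitions and relies on none of the results cited above.

\section{Setting and Notation}

\subsection{Valuation function}
Let $N$ be a training set of $n\ge2$ points, let $T$ be a test set of $t\ge 1$ points, and let $k\ge1$. We write $s=|S|$, $[m]=\{1,\dots,m\}$ and $x_+=\max(x,0)$.

A test point $p\in T$ ranks the training points by distance, with ties broken in a fixed way. For $S\subseteq N$, let $K_p(S)$ consist of the $\min(k,s)$ points of $S$ nearest to $p$. As in~\cite{jia,belaid}, the scores of $S$ on one test point and on the whole test set are
\begin{equation}\label{eq:score}
u_p(S)=\frac1k\sum_{i\in K_p(S)}\mathds{1}_{[y_i=y_{test,p}]},
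\qquad
v(S)=\frac1t\sum_{p\in T}u_p(S),
\end{equation}
where $y_i$ and $y_{test,p}$ are the labels of $i$ and $p$.

\subsubsection{Notation for one test point}
When $p$ is fixed we drop it from the notation and name the training points $1,\dots,n$ from nearest to farthest. We write $u(m)$ for the score of the singleton $\{m\}$, and we set $u(n+1)=0$. Then
\begin{equation}\label{eq:additive}
u(S)=\sum_{m\in K(S)}u(m).
\end{equation}

\subsection{Shapley-Taylor interaction}
For a function $w:2^N\to\mathbb{R}$, distinct points $i,j$ and $S\subseteq N\setminus\{i,j\}$, put
\[
\Delta_{ij}w(S)=w(S\cup\{i,j\})-w(S\cup\{i\})-w(S\cup\{j\})+w(S).
\]
The interaction of $i$ and $j$~\cite{sti} is
\begin{equation}\label{eq:sti}
\phi_{ij}(w)=\frac2n\sum_{S\subseteq N\setminus\{i,j\}}\frac{\Delta_{ij}w(S)}{\binom{n-1}{s}}.
\end{equation}

\subsubsection{Main terms and linearity}
The diagonal is defined by $\phi_{ii}(w)=w(\{i\})-w(\emptyset)$, so $\phi_{ii}(u)=u(i)$. The matrix $\{\phi_{ij}(w)\}$ is symmetric and depends linearly on $w$. In particular,
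\begin{equation}\label{eq:average}
\phi_{ij}(v)=\frac1t\sum_{p\in T}\phi_{ij}(u_p).
\end{equation}
It is therefore enough to treat one test point and $i<j$.

\section{Method: One Formula for STI-KNN}

\subsection{Algorithm}
Algorithm~\ref{alg:sti} is the STI-KNN algorithm of Belaid et al., with its recursion written as a running sum. It uses the coefficients
\begin{equation}\label{eq:coefficient}
c_m=\frac{(m-k)_+}{\binom m2}=\frac{2(m-k)_+}{m(m-1)},\qquad 2\le m\le n.
\end{equation}

\begin{algorithm}[H]
\caption{STI-KNN~\cite{belaid} as a running sum.}\label{alg:sti}
\begin{algorithmic}[1]
\REQUIRE training set $N$, test set $T$, parameter $k$
\STATE $\Phi\gets$ the $n\times n$ zero matrix
\FOR{$p\in T$}
  \STATE list $N$ as $\alpha_1,\dots,\alpha_n$ by increasing distance to $p$
  \STATE $a_m\gets u_p(\{\alpha_m\})$ for all $m\in[n]$, and $a_{n+1}\gets0$
  \STATE add $a_m$ to $\Phi_{\alpha_m,\alpha_m}$ for all $m\in[n]$
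  \STATE $b\gets0$
  \FOR{$j\gets n$ down to $2$}
    \STATE $b\gets b+c_j\,(a_{j+1}-a_j)$
    \STATE add $b$ to $\Phi_{\alpha_i,\alpha_j}$ and $\Phi_{\alpha_j,\alpha_i}$ for all $i<j$
  \ENDFOR
\ENDFOR
\RETURN $\Phi/t$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Belaid et al., in closed form]\label{thm:main}
For one test point and all $1\le i<j\le n$,
\begin{equation}\label{eq:main}
\phi_{ij}(u)=\sum_{m=j}^{n}c_m\,\bigl(u(m+1)-u(m)\bigr).
\end{equation}
Algorithm~\ref{alg:sti} returns the exact matrix $\{\phi_{ij}(v)\}$ in $\mathcal{O}(tn^2)$ time, where a distance evaluation or an arithmetic operation counts as one step.
\end{theorem}
The proof is given in Appendix~\ref{anx:proof}.

\subsubsection{Recovering the three identities}
In~\cite{belaid} the result is stated as Equations (6)--(8) of that paper. Each can be read off from~\eqref{eq:main}.

\paragraph{Last term.} For $j=n$ the sum has one term. When $k\le n$, as is implicit in~\cite{belaid}, it is
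\[
\phi_{n-1,n}(u)=-\frac{2(n-k)}{n(n-1)}\,u(n).
\]
When $k\ge n$, every $c_m$ is zero and so is every pair interaction.

\paragraph{Recursion.} For $3\le j\le n$, the sums for columns $j-1$ and $j$ differ only by the term $m=j-1$. Hence
\[
\phi_{j-2,j-1}(u)=\phi_{j-1,j}(u)+\frac{2(j-k-1)_+}{(j-2)(j-1)}\bigl(u(j)-u(j-1)\bigr),
\]
where the added term vanishes for $j\le k+1$.

\paragraph{Equality within a column.} The right side of~\eqref{eq:main} does not involve $i$, so $\phi_{aj}(u)=\phi_{bj}(u)$ for all $a,b<j$.

\subsection{Analysis of the interaction matrix}
The proof writes $u$ as a linear combination of the \emph{layers}
\begin{equation}\label{eq:layer}
g_m(S)=\min\bigl(k,\,|S\cap[m]|\bigr).
\end{equation}
The remarks below interpret and extend the argument. The proof does not depend on them.

\subsubsection{Why the nearer point does not matter}
Belaid et al.\ describe the independence from $i$ as unexpected. The layers account for it: $g_m$ treats the first $m$ points alike and ignores all others. It can therefore only detect whether a pair lies inside $[m]$, and this is decided by the farther point of the pair.

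\subsubsection{Meaning of the coefficient}
Under $g_m$, the first $m$ points score $1$ each when alone and $\min(k,m)$ when together. The shortfall is $(m-k)_+$, and $c_m$ is this amount shared equally among the $\binom m2$ pairs. This agrees with the efficiency axiom of STI~\cite{sti}, by which $\sum_{i\le j}\phi_{ij}(w)=w(N)-w(\emptyset)$.

\subsubsection{Other scores}
The proof uses only~\eqref{eq:additive}. Formula~\eqref{eq:main} thus holds for arbitrary real singleton scores $u(1),\dots,u(n)$, for instance for votes multiplied by fixed, unnormalized distance weights.

\subsubsection{Other indices}
The Shapley interaction index (SII)~\cite{grabisch} replaces the weight of $S$ in~\eqref{eq:sti} by $s!\,(n-s-2)!/(n-1)!$. This is the probability that $S$ is the set of predecessors of the pair in a uniformly random order in which $i$ and $j$ are merged into one item. For $m\ge j$, the set $[m]$ then consists of $m-1$ items, and the merged item is $k$-th among them with probability $\mathds{1}_{[m>k]}/(m-1)$. The proof in Appendix~\ref{anx:proof} therefore gives~\eqref{eq:main} for SII with this number in place of $c_m$. For $k<n$ the last term is $-u(n)/(n-1)$, as announced in~\cite{belaid}.

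\section{Discussion: Example of a Layer Decomposition}
Take $n=4$ and $k=2$, and let points $2$ and $4$ be the ones that carry the test label. The singleton scores are $(0,\frac12,0,\frac12)$, and
\[
u=\tfrac12(-g_1+g_2-g_3+g_4),\qquad (c_2,c_3,c_4)=\bigl(0,\tfrac13,\tfrac13\bigr).
\]
A pair containing point $4$ lies only in the last layer, so its interaction is $-\frac16$. For every other pair the contributions of $g_3$ and $g_4$ cancel, and the interaction is $0$.

\paragraph{Comparison with the definition.}
The table evaluates~\eqref{eq:sti} directly for two of the pairs.
\[
\renewcommand{\arraystretch}{1.3}
\setlength{\arraycolsep}{7pt}
\begin{array}{c|cccc|c}
S&\emptyset&\{3\}&\{4\}&\{3,4\}&\phi_{12}(u)\\
\Delta_{12}u(S)&0&0&-\frac12&\frac12&0\\ \hline
S&\emptyset&\{2\}&\{3\}&\{2,3\}&\phi_{14}(u)\\
\Delta_{14}u(S)&0&-\frac12&-\frac12&0&-\frac16\\ \hline
\text{weight of }S&\frac12&\frac16&\frac16&\frac16&
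\end{array}
\]
The worked example in~\cite[Section 2.2]{belaid} uses the same scores but reports $\phi_{12}=\frac16$. The difference comes from a sign slip in its term for $S=\{4\}$ and does not affect the theorem.

\section{Conclusions and Future Work}
The KNN score is a linear combination of capped counts over nested neighborhoods. In this form its pair interactions follow from an elementary count, and the three identities of STI-KNN become one formula. Majority votes and normalized distance weights do not have the form~\eqref{eq:additive}. It would be useful to find comparably simple decompositions for them.

\appendix
\section{Proof of Theorem~\ref{thm:main}}\label{anx:proof}
Fix a test point and $i<j$. Recall that $g_m(S)=\min(k,|S\cap[m]|)$, so $g_0=0$.

\subsection{Decomposition of the score}
The difference $g_m(S)-g_{m-1}(S)$ is $1$ if $m\in S$ and fewer than $k$ points of $S$ are nearer than $m$, that is, if $m\in K(S)$. Otherwise it is $0$. By~\eqref{eq:additive} and summation by parts,
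\begin{equation}\label{eq:decomposition}
u=\sum_{m=1}^n u(m)\,(g_m-g_{m-1})=\sum_{m=1}^n\bigl(u(m)-u(m+1)\bigr)\,g_m.
\end{equation}

\subsection{Interaction of one layer}
If $m<j$, then $g_m$ ignores $j$, so $\phi_{ij}(g_m)=0$. Let $m\ge j$. The increment of $x\mapsto\min(k,x)$ from $x$ to $x+1$ is $\mathds{1}_{[x<k]}$. Hence, for $S\subseteq N\setminus\{i,j\}$ and $x=|S\cap[m]|$,
\[
\Delta_{ij}g_m(S)=\mathds{1}_{[x+1<k]}-\mathds{1}_{[x<k]}=-\mathds{1}_{[x=k-1]}.
\]
Put $N$ in uniformly random order, and let $P$ be the set of points that come before both $i$ and $j$. An order has $P=S$ when it lists $S$, then one of $i,j$, then the remaining points. This has probability $s!\cdot2\cdot(n-s-1)!/n!=\frac2n\binom{n-1}{s}^{-1}$, which is the weight of $S$ in~\eqref{eq:sti}. Thus
\[
\phi_{ij}(g_m)=-\Pr\bigl(|P\cap[m]|=k-1\bigr).
\]
The induced order on $[m]$ is uniform, so the positions of $i$ and $j$ in it form a uniformly random two-element subset of $[m]$. The event above says that the smaller position is $k$. The larger one must then lie in $\{k+1,\dots,m\}$, which leaves $(m-k)_+$ of the $\binom m2$ subsets. Therefore $\phi_{ij}(g_m)=-c_m$.

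\subsection{Summing the layers}
Applying the linear map $\phi_{ij}$ to~\eqref{eq:decomposition} now gives~\eqref{eq:main}.

In Algorithm~\ref{alg:sti}, the value of $b$ after its update at step $j$ is the sum in~\eqref{eq:main}. Each test point $p$ therefore adds the matrix $\{\phi_{ij}(u_p)\}$ to $\Phi$, and the output is correct by~\eqref{eq:average}. A test point costs one sort and $\mathcal{O}(n^2)$ further steps, so the total time is $\mathcal{O}(tn^2)$. \qed

\end{document}
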